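# No Fast poly(Δ)-Coloring Beyond Distance Two in CONGEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for randomized distance-$k$ coloring with very large palettes in CONGEST. For fixed $k\ge4$ and $\varepsilon>0$, and maximum degree $\log n\ll\Delta\le n^{1/k}$, even $(1-\varepsilon)n$ colors require $\Omega(\Delta^{\lfloor k/4\rfloor}/\log n)$ rounds. For $k=4$ this matches, up to logarithmic factors, the time known to suffice for $\Delta^4+1$ colors. At distance 3, for every fixed integer $c\ge3$, a palette of size $\Delta^c\le n/12$ requires $\Omega(\Delta^{1/(c-2)}/\log n)$ rounds. For $\Delta=n^{\Omega(1)}$, improving the last exponent beyond $O(1/c)$ would imply a new circuit lower bound.

## 1 Introduction

Coloring with many colors is usually the easy first step of a distributed algorithm. The node identifiers already form a coloring, and Linial's algorithm [Lin92] shrinks it to $\mathrm{poly}(\Delta)$ colors in $O(\log^* n)$ rounds. With unbounded messages, the same is true when the colors must be distinct up to any constant distance $k$. We show that with bounded messages this step becomes expensive as soon as $k\ge3$.

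Let $G=(V,E)$ have $n$ nodes and maximum degree at most $\Delta$. A *distance-$k$ coloring* gives different colors to any two nodes at distance at most $k$. It is thus a proper coloring of the power graph $G^k$, and a greedy algorithm finds one with $\Delta^k+1$ colors.

In the CONGEST model, $G$ is also the communication network. Nodes have unique $O(\log n)$-bit identifiers and unlimited local computation. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction. The LOCAL model drops this limit.

Halldórsson, Kuhn, Maus and Nolin [HKMN20] showed that distance-2 coloring with $\Delta^2+1$ colors takes $O(\log n)$ CONGEST rounds, although a node cannot afford to learn the colors it must avoid. They asked how limited communication can be while coloring remains fast. They also suggested that distance two is where polylogarithmic algorithms end, since distance-3 colorings are hard to verify [FrHN20].

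Hardness of verification does not decide the matter, because an algorithm chooses its own output. With a large palette it has a great deal of freedom: if every node picks one of $\Delta^{100}$ colors at random, only about a $\Delta^{-97}$ fraction of the nodes, or fewer, have a distance-3 conflict. This leads to the following question.

> *Can a generous palette make coloring fast beyond distance two?*

We answer it negatively for every fixed $k\ge3$ and every palette of size $\mathrm{poly}(\Delta)$. At distance four, for $\log n\ll\Delta\ll n^{1/4}$, coloring with $0.99n$ colors takes as long as coloring with $\Delta^4+1$ colors, up to logarithmic factors. This holds even when the identifiers are $1,\dots,n$, so that $n$ colors require no communication.

**Coloring power graphs.** The algorithm of [HKMN20] improved on the $O(\log\Delta\log n)$-round algorithm of [HKM20]. Flin, Halldórsson and Nolin reduced the time for distance two to $O(\log^6\log n)$ [FHN23]. They later showed that, for every constant $k$, a distance-$k$ coloring with $\Delta^k+1$ colors can be computed with high probability in
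$$O\big(\Delta^{\lfloor (k-1)/2\rfloor}\log^4\log n\big)\tag{1}$$
rounds [FHN24, Corollary 2.6]. Barenboim and Goldenberg [BG24] compute an $O(\Delta^{2k})$-coloring deterministically, and their running time contains the same power of $\Delta$. In contrast, a maximal independent set of $G^k$ can be found in polylogarithmic randomized time [MPU23].

On the negative side, verifying a given distance-$k$ coloring takes $\widetilde\Omega(\Delta^{\lfloor(k-1)/2\rfloor})$ rounds [FrHN20]. The closest lower bound for computing a coloring is in [FHN24]. It concerns 3-coloring a 2-regular virtual graph that is embedded in the network with high congestion. That paper points out that no superconstant lower bound was known for computing distance-$k$ colorings when $k\ge3$ and $\Delta\gg\log n$.

### 1.1 Contributions

Our lower bounds hold on connected graphs with identifiers $1,\dots,n$. Nodes may know $n$, $\Delta$ and their neighbors' identifiers, and they may share randomness. The algorithm is only required to succeed with probability $1/n$. We count every algorithm as using at least one round.

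**Theorem 1.1.** *Fix an integer $k\ge4$ and $\varepsilon\in(0,1)$. There is a constant $K$ such that, whenever $K\log n\le\Delta\le n^{1/k}$, distance-$k$ coloring with at most $(1-\varepsilon)n$ colors requires $\Omega(\Delta^{\lfloor k/4\rfloor}/\log n)$ CONGEST rounds.*

Together with (1), this determines the complexity of distance-4 coloring in this range of $\Delta$. It is $\Delta$ up to factors polylogarithmic in $n$, for every palette size from $\Delta^4+1$ to $(1-\varepsilon)n$. The proof is in Section 2.

For $k\ge5$, a gap to (1) remains. Appendix B shows that a two-party reduction across a fixed cut cannot improve the exponent $\lfloor k/4\rfloor$ once a suitable $O(\Delta^{2k})$ colors are allowed. In particular, such a reduction gives no polynomial bound for large palettes at distance three. Our second result avoids this obstacle by using a hierarchy of cuts.

**Theorem 1.2.** *Let $c\ge3$ be an integer and let $\gamma\ge1$. Both may depend on $n$. If $\Delta^3\le C\le\min\{\gamma\Delta^c,\ n/12\}$, then distance-3 coloring with $C$ colors requires*
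$$\Omega\left(\frac{(\Delta/\gamma)^{1/(c-2)}}{c\log n}\right)$$
*CONGEST rounds. The hidden constant does not depend on $c$ or $\gamma$.*

Take $\gamma=1$ and $c=\lceil\log_\Delta C\rceil$. Then every $T$-round algorithm with $\Delta^3\le C\le n/12$ colors satisfies
$$\log C\cdot\log(T\log n)=\Omega(\log^2\Delta).$$
In this range, polylogarithmic time therefore requires $\Delta^{\Omega(\log\Delta/\log\log n)}$ colors. Theorem 1.2 is proved in Section 3.

Unlike at distance four, the exponent here decreases with $c$. We do not know an algorithm that achieves such a speedup. However, Section 4 shows that ruling one out would settle a long-standing problem in circuit complexity.

**Theorem 1.3.** *There are an absolute constant $K_0$ and a polynomial-time computable function* Conflict *with the following property. Suppose that, for every $\delta>0$,* Conflict *on $S$ input bits has Boolean circuits of size $O(S^{1+\delta})$ and depth $O(S^\delta)$. Then, for all constants $c\ge K_0$ and $\alpha>0$, and for $\Delta\ge n^\alpha$, a distance-3 coloring with $\Delta^c$ colors can be computed in $O(\Delta^{K_0/c})$ CONGEST rounds, with high probability.*

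No explicit function is known to need circuits of superlinear size, even at logarithmic depth. That problem goes back to Valiant [Val77].

## 2 Lower Bound for Distance Four and Beyond

We begin with conventions that are shared by both lower bounds.

**Notation.** Logarithms are base 2, and $[R]=\{1,\dots,R\}$. The algorithm runs for $T\ge1$ rounds and outputs colors in $[C]$. Without loss of generality, every message has exactly $\beta$ bits, where $\lceil\log n\rceil\le\beta=O(\log n)$.

An $n$-node graph is *valid* if it is connected and has maximum degree at most $\Delta$. We extend the local rules of the algorithm arbitrarily, so that it also runs on invalid graphs. Our random graphs will be valid with probability at least $1/2$. By averaging, we can therefore fix the random bits of the algorithm so that
$$\Pr_G[\text{the output is a distance-}k\text{ coloring}]\ge\frac1{2n}.\tag{2}$$
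From now on the algorithm is deterministic.

We use the usual two-party simulation. Suppose that the nodes are divided between Alice and Bob, that there are $s$ crossing edges known to both, and that each player knows the edges on their own side. By exchanging the messages on the crossing edges, the players learn the outputs of their own nodes using $2T\beta s$ bits.

### 2.1 Overview

A large palette normally defeats a cut argument, since Alice and Bob can use disjoint sets of colors. We therefore create conflicts between two nodes *of Alice*, along paths that pass through Bob's side. Two graphs joined by a sparse cut are used in a similar way in the cycle detection lower bounds of Drucker, Kuhn and Oshman [DKO14].

Most nodes of our graph are *items* on Alice's side. Each item has one random vector known to Alice, and is linked to a second random vector known to Bob. Items $x$ and $y$ conflict if Alice's vector for $x$ agrees in some coordinate with Bob's vector for $y$.

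With $(1-\varepsilon)n$ colors there are $\Omega(n)$ disjoint pairs of equally colored items. Any single pair is unlikely to conflict, but many conflicts are expected in total. We show that avoiding all of them costs a constant number of bits per coordinate, however the pairs are chosen. Trees on both sides then funnel this communication through a small cut.

### 2.2 Graph Construction

Set
$$a=\lfloor k/4\rfloor,\qquad r=\lceil16/\varepsilon\rceil,\qquad d=\lfloor\Delta/(4r)\rfloor,\qquad q=rd,\qquad w=q^{a-1}.$$
Let $R$ be the largest multiple of $w$ with $qR\le(1-\varepsilon/4)n$, and let $N=qR$. Note that $qw\le\Delta^a\le n^{1/4}$. If $K$ is large enough, which also forces $n$ to be large, then $R\ge2$ and
$$\frac\Delta8\le q\le\frac\Delta4,\qquad N\ge(1-\varepsilon/2)n,\qquad d\ge96\lceil\log n\rceil,\qquad \varepsilon d^2>320\ln(2n).\tag{3}$$

A *funnel* is a complete $q$-ary tree of depth $a-1$, so it has $w$ leaves. For $a=1$ it is a single node. The graph is built as follows.

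1. Alice has $N$ *items* and $dR$ *ports* $u_{g,s}$, for $g\in[d]$ and $s\in[R]$. Bob has $N/r$ *proxies* and $dR$ ports $v_{g,s}$. Each of these four sets is split into groups of size $w$, and each group becomes the leaf set of a funnel. The two sets of ports are split in the same way.
2. The root of each port funnel of Alice is joined to the root of the corresponding funnel of Bob.
3. The root of each proxy funnel is joined to the roots of $r$ item funnels, using each item funnel once. Each item $y$ is assigned a proxy $\pi(y)$ in the funnel joined to its own, so that every proxy serves $r$ items.
4. Extra nodes on Alice's side bring the total to $n$. A path runs through all items and all extra nodes.
5. Each item $x$ draws a vector $A_x\in[R]^d$ and is joined to $u_{g,A_x(g)}$ for all $g\in[d]$. Each proxy $p$ draws $B_p\in[R]^d$ and is joined to $v_{g,B_p(g)}$ for all $g\in[d]$. All entries are independent and uniform.

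Only Step 5 is random. The identifiers are fixed in advance.

**Lemma 2.1.** *The construction has the following properties.*

1. *It has $n$ nodes, and at most $2n/w$ edges join the two sides.*
2. *It is valid with probability at least $1/2$.*
3. *If $A_x(g)=B_{\pi(y)}(g)$ for some $g$, then the items $x$ and $y$ are within distance $k$.*

*Proof.* **1.** Since $dR=N/r$, the funnels have $N(1+3/r)\le2N$ leaves in total. They have at most $4N/q\le N/r$ other nodes. Step 1 thus creates at most $N(1+4/r)\le n$ nodes. The number of crossing edges is $(N+dR)/w\le2n/w$.

**2.** In expectation, a port of Alice receives $q$ edges in Step 5, and a port of Bob receives $d\le q$. By Proposition A.1, except with probability $2ne^{-q/3}\le1/2$, every port receives at most $2q$ edges and every port of Alice receives at least one. In that case all degrees are at most $2q+1\le\Delta$, and every funnel is connected to the path of Step 4.

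**3.** Leaves of two joined funnels are within distance $2a-1$. Let $s=A_x(g)$. Walking from $x$ to $u_{g,s}$, then to $v_{g,s}$, then to $\pi(y)$ and finally to $y$ takes at most $1+(2a-1)+1+(2a-1)=4a\le k$ steps. ∎

### 2.3 Analysis

Both lower bounds reduce to the following game.

**Definition 2.2.** The *separation game* has parameters $m,d\ge1$ and $R\ge2$. Alice holds vectors $A_x\in[R]^d$ for $x\in I$, and Bob holds vectors $B_y\in[R]^d$ for $y\in J$. All entries are independent and uniform. The players may hold further inputs, provided that Alice's whole input is independent of Bob's.

They run a deterministic protocol. Its transcript either declares failure or determines pairs $(x_1,y_1),\dots,(x_m,y_m)\in I\times J$, where the $x_i$ are distinct and the $y_i$ are distinct. The players *win* if they produce such pairs and $A_{x_i}(g)\ne B_{y_i}(g)$ for all $i\in[m]$ and $g\in[d]$.

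**Lemma 2.3.** *A protocol that communicates at most $md/24$ bits wins with probability at most $\exp(-md/(80R))$.*

We derive the theorem first and prove the lemma afterwards.

**Theorem 1.1 (restated).** *For fixed $k\ge4$ and $\varepsilon\in(0,1)$, and $K\log n\le\Delta\le n^{1/k}$, distance-$k$ coloring with at most $(1-\varepsilon)n$ colors requires $\Omega(\Delta^{\lfloor k/4\rfloor}/\log n)$ rounds.*

*Proof.* Suppose that $T\beta\le\varepsilon dw/(768r)$, and let $m=\lceil\varepsilon n/(4r)\rceil$. We give a protocol for the game in which $I$ is the set of items and $J$ is the set of proxies.

The players first simulate the algorithm. By Lemma 2.1(1), this costs at most $4T\beta n/w\le md/48$ bits. Alice now knows the colors of all items.

She pairs up the items within each color class, which leaves at most one item per color unpaired. This gives at least $(N-C)/2\ge\varepsilon n/4$ disjoint monochromatic pairs $(x,y)$. Each proxy serves $r$ items, so she can select $m$ of these pairs with distinct proxies $\pi(y)$. She announces the corresponding pairs $(x,\pi(y))$, using $2m\lceil\log n\rceil\le md/48$ bits.

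If the coloring is correct, the players win by Lemma 2.1(3). We have $md/R=mdq/N\ge\varepsilon d^2/4$. By Lemma 2.3 and (3), the coloring is thus correct with probability at most $e^{-\varepsilon d^2/320}<1/(2n)$. This contradicts (2). Hence
$$T>\frac{\varepsilon dw}{768r\beta}=\Omega(\Delta^a/\log n).\qquad∎$$

#### 2.3.1 Proof of Lemma 2.3

We show that every large rectangle contains many losing inputs, in the spirit of the disjointness bound of Babai, Frankl and Simon [BFS86]. As is customary for hypercontractive inequalities, we prove the required estimate for one coordinate and then use induction. Let
$$\eta=1/R,\qquad\theta=1-\eta,\qquad\rho=1-\eta/24 .$$

**Lemma 2.4.** *Let $X,Y$ be independent and uniform in $[R]^M$. For all $F,H:[R]^M\to[0,\infty)$,*
$$\mathbb E\Big[F(X)^\theta H(Y)^\theta\prod_{j=1}^M\mathbf 1[X_j\ne Y_j]\Big]\le\rho^M(\mathbb EF)^\theta(\mathbb EH)^\theta .$$

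*Proof.* Let $M=1$. The claim is trivial if $F$ or $H$ is identically zero, so we may scale to $\mathbb EF=\mathbb EH=1$. The left side equals
$$\mathbb E[F^\theta]\,\mathbb E[H^\theta]-\eta\,\mathbb E\big[F(X)^\theta H(X)^\theta\big].\tag{4}$$
Let $\mu$ be the larger of $\Pr[F\le1/2]$ and $\Pr[H\le1/2]$. By symmetry, assume that it is the first.

The function $\psi(z)=\eta+\theta z-z^\theta$ is nonnegative on $[0,\infty)$ and decreasing on $[0,1]$. Since $\eta\le1/2$, convexity gives $2^\eta\le1+2(\sqrt2-1)\eta$. Therefore
$$\psi(1/2)=\frac{1+\eta-2^\eta}{2}\ge\frac\eta{12}.$$
It follows that $\mathbb E[F^\theta]=1-\mathbb E[\psi(F)]\le1-\mu\eta/12$, and likewise $\mathbb E[H^\theta]\le1$.

With probability at least $1-2\mu$, both $F(X)$ and $H(X)$ exceed $1/2$. Thus (4) is at most
$$1-\eta\left(\frac\mu{12}+\frac{\max\{0,1-2\mu\}}4\right)\le1-\frac\eta{24}.$$

For $M>1$, fix the first $M-1$ coordinates of $X$ and $Y$, and apply the case $M=1$ to the last coordinate. This gives a factor $\rho$ and replaces $F$ and $H$ by their averages over the last coordinate. The induction hypothesis applies to these averages. ∎

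*Proof of Lemma 2.3.* Fix a transcript $t$ that determines pairs $(x_i,y_i)$. The inputs that produce $t$ form a rectangle $\mathcal A\times\mathcal B$. Let $X=(A_{x_i})_{i\le m}$ and $Y=(B_{y_i})_{i\le m}$. The indices are now fixed and distinct, so under the unconditioned input distribution $X$ and $Y$ are independent and uniform in $[R]^{md}$.

Let $f(X)=\Pr[\mathcal A\mid X]$ and $h(Y)=\Pr[\mathcal B\mid Y]$. Apply Lemma 2.4 to $F=f^{1/\theta}\le f$ and $H=h^{1/\theta}\le h$. Since the two inputs are independent,
$$\Pr[t\text{ occurs and the players win}]=\mathbb E\Big[f(X)h(Y)\prod_j\mathbf 1[X_j\ne Y_j]\Big]\le\rho^{md}\Pr[t]^\theta .$$
There are at most $2^{md/24}$ transcripts, so Hölder's inequality gives $\sum_t\Pr[t]^\theta\le2^{\eta md/24}$. The winning probability is therefore at most
$$\exp\left(-(1-\ln2)\frac{md}{24R}\right)\le\exp\left(-\frac{md}{80R}\right).\qquad∎$$

## 3 Lower Bound for Distance Three

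**Theorem 1.2 (restated).** *For an integer $c\ge3$, $\gamma\ge1$ and $\Delta^3\le C\le\min\{\gamma\Delta^c,n/12\}$, distance-3 coloring with $C$ colors requires $\Omega\big((\Delta/\gamma)^{1/(c-2)}/(c\log n)\big)$ rounds.*

A path of length three that uses a private edge of each player can cross the cut only once. Its endpoints are then on opposite sides, and the players can protect themselves by splitting the palette. Our aim is to force them to split it many times.

Take several blocks of items and attach each item to random ports of its own block. Join corresponding ports of different blocks into cliques. By Lemma 2.3, a fast algorithm can rarely reuse a color in two different blocks. We then treat the whole structure as one block and repeat, so that the number of colors multiplies at each level.

The difficulty is that the random edges of a higher level cross the cuts of the lower levels and supply bandwidth there. We therefore make each level sparser than the previous one, by a factor $\lambda$ that exceeds the total capacity $T\beta$ of an edge. This leaves room for about $\log_\lambda\Delta$ levels, each of which multiplies the number of colors by about $\Delta/\lambda$.

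### 3.1 Graph Construction

Let $L=c-2$, $\Lambda=(\Delta/\gamma)^{1/L}$ and $\lambda=\lfloor2^{-18}\Lambda\rfloor$. The theorem follows once we derive a contradiction from the assumption
$$\lambda\ge1344\,LT\beta.\tag{5}$$

Let $q=\lfloor\Delta/8\rfloor$ and $b=\lfloor q/\lambda\rfloor$. By (5) we have $\Delta\ge2^{18}$, and so $q\ge\Delta/16\ge\lambda^L$. Hence $b\ge q/(2\lambda)\ge2^{13}\Delta/\Lambda$, and
$$q^3b^L\ge2\Delta^{L+3}/\Lambda^L=2\gamma\Delta^c\ge2C.\tag{6}$$
Put $n_0=q^3<2C$. For $\ell=1,\dots,L$, define
$$b_\ell=\min\{b,\lceil2C/n_{\ell-1}\rceil\},\qquad n_\ell=b_\ell n_{\ell-1},\qquad d_\ell=\lambda^{L+1-\ell},\qquad R_\ell=n_{\ell-1}/q .$$
Let $N=n_L$. The sequence $n_\ell$ grows by the factor $b$ until the step in which it reaches $2C$, and is constant afterwards. By (6) it does reach $2C$, and so $2C\le N<4C$.

There are $N$ items, arranged in nested *blocks*. A level-$\ell$ block has $n_\ell$ items. For $\ell\ge1$, it is the disjoint union of $b_\ell$ blocks of level $\ell-1$. These are its *children*, numbered $1,\dots,b_\ell$. The edges are as follows.

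1. Each level-0 block is identified with $[q]^3$, and $(z_1,z_2,z_3)$ is joined to all nodes $(z_2,z_3,z)$ other than itself. This is the de Bruijn graph, which has degree at most $2q$ and diameter at most 3.
2. For $\ell\in[L]$, each level-$(\ell-1)$ block $Y$ gets *level-$\ell$ ports* $(Y,g,s)$, for $g\in[d_\ell]$ and $s\in[R_\ell]$. Ports $(Y,g,s)$ and $(Y',g,s)$ are joined whenever $Y\ne Y'$ are children of the same block.
3. For $\ell\in[L]$, each item $x$ draws $A^\ell_x\in[R_\ell]^{d_\ell}$ independently and uniformly. It is joined to $(Y,g,A^\ell_x(g))$ for all $g\in[d_\ell]$, where $Y$ is its level-$(\ell-1)$ block.
4. A path of extra nodes, attached to one item, brings the total to $n$.

**Lemma 3.1.** *The construction has $n$ nodes and is valid with probability at least $1/2$.*

*Proof.* There are $Nd_\ell/q$ ports of level $\ell$, and $\sum_\ell d_\ell\le2\lambda^L\le2q$. The items and ports thus number at most $3N<12C\le n$.

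Each item has degree at most $4q+1\le\Delta$. Each port has $q$ item neighbors in expectation, and $q\ge\lambda\ge1344\log n$. By Proposition A.1, with probability at least $1/2$ every port has between $1$ and $2q$ item neighbors. Ports then have degree at most $2q+b\le\Delta$. Moreover, by induction on $\ell$, each level-$\ell$ block together with the ports of its proper sub-blocks induces a connected graph. ∎

### 3.2 Analysis

For $\ell\in[L]$ and $\sigma\subseteq[b_\ell]$, we define the *cut $(\ell,\sigma)$*. A level-$(\ell-1)$ block goes to Alice if its number as a child lies in $\sigma$, and to Bob otherwise. Its ports and the ports of its sub-blocks go with it. All ports of levels above $\ell$ go to Alice. The extra nodes go with the item to which they are attached.

**Lemma 3.2.** *At most $3Nd_\ell/\lambda$ edges cross the cut $(\ell,\sigma)$. They are determined by the vectors of levels above $\ell$.*

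*Proof.* A crossing edge either joins two level-$\ell$ ports, or joins an item to a port of a higher level. The edges of the first kind are fixed, and there are at most $(Nd_\ell/q)\,b\le Nd_\ell/\lambda$ of them. There are at most $N\sum_{j>\ell}d_j\le2Nd_\ell/\lambda$ edges of the second kind. ∎

Let $m=\lceil N/(8L)\rceil$. A coloring *reuses colors across $(\ell,\sigma)$* if there are $m$ disjoint monochromatic pairs of items, each of which lies within a level-$\ell$ block and has one item on each side of the cut.

**Lemma 3.3.** *Every distance-3 coloring with $C$ colors reuses colors across some cut $(\ell,\sigma)$.*

*Proof.* There are at least $(N-C)/2\ge N/4$ disjoint monochromatic pairs of items. Define the level of a pair as the lowest level of a block that contains it. No pair has level 0, because level-0 blocks have diameter at most 3. Hence at least $N/(4L)$ pairs have the same level $\ell\ge1$.

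The two items of such a pair lie in children with different numbers. A uniformly random $\sigma$ separates them with probability $1/2$. Some $\sigma$ therefore separates at least $m$ of the pairs. ∎

**Lemma 3.4.** *Fix a cut $(\ell,\sigma)$. The probability that the algorithm outputs a distance-3 coloring that reuses colors across this cut is at most $e^{-2b_\ell q\beta}$.*

*Proof.* Condition on all vectors of levels above $\ell$, and give them to both players. Each player also receives the remaining vectors of their own items. These two inputs are independent. The vectors $A^\ell_x$ form an instance of the separation game with parameters $m$, $d_\ell$ and $R_\ell$.

The players simulate the algorithm and then exchange the colors of all items. By Lemma 3.2, $d_\ell\ge\lambda$ and (5), the number of bits is at most
$$\frac{6T\beta Nd_\ell}{\lambda}+N\beta\le\frac{7T\beta Nd_\ell}\lambda\le\frac{Nd_\ell}{192L}\le\frac{md_\ell}{24}.$$
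If the coloring reuses colors across the cut, they output the lexicographically first family of $m$ pairs that shows this. Otherwise they declare failure.

Let $(x,y)$ be an output pair, with $x$ and $y$ in the children $Y$ and $Y'$ of a level-$\ell$ block. If $A^\ell_x(g)=A^\ell_y(g)=s$, then
$$x,\ (Y,g,s),\ (Y',g,s),\ y$$
is a path of length three, and the coloring is incorrect. So the players win whenever the event in the statement occurs. Finally, $N\ge b_\ell n_{\ell-1}$ and (5) give
$$\frac{md_\ell}{R_\ell}\ge\frac N{8L}\cdot\frac{\lambda q}{n_{\ell-1}}\ge\frac{b_\ell q\lambda}{8L}\ge168\,b_\ell q\beta .$$
The claim follows from Lemma 2.3. ∎

*Proof of Theorem 1.2.* By Lemmas 3.3 and 3.4 and a union bound over the cuts, the algorithm succeeds with probability at most
$$\sum_{\ell=1}^L2^{b_\ell}e^{-2b_\ell q\beta}\le Le^{-qβ}<\frac1{2n}.$$
Here we used $L\le q\le n$, $q\ge1344$ and $\beta\ge\log n$. This contradicts (2), so (5) is false. Hence $T=\Omega(\Lambda/(L\beta))$. ∎

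## 4 A Circuit Barrier at Distance Three

We now prove Theorem 1.3. The function Conflict takes a list of records whose fields all have the same length. Each record describes an edge by the names and labels of its two endpoints. For each endpoint of each record, the function outputs one bit. The bit says whether some listed endpoint with a different name and the same label is within distance 3 in the listed graph. This is computable in polynomial time.

Throughout this section we assume the hypothesis of Theorem 1.3, for circuits of fan-in two and for all field lengths. We also assume that $n^\alpha\le\Delta\le n$ and that $n$ is large.

The plan follows Eden et al. [EFFKO19]: decompose the network into expanders, and let each expander evaluate a circuit. The peeling of edges in Step 1 below is adapted from triangle listing [CPZ19]. The new issue is that a conflict path may pass through several expanders, none of which sees all of it. We spend a factor $\mathrm{poly}(\Delta)$ in colors on each level of the decomposition to exclude such paths.

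### 4.1 Evaluating Circuits on Expanders

A *$(\xi,\phi)$-decomposition* removes at most a $\xi$ fraction of the edges of a graph. It partitions the remaining edges into vertex-disjoint subgraphs of conductance at least $\phi$, called *clusters*.

**Proposition 4.1** ([CS20, Theorems 1.1 and 1.2]). *The following can be done deterministically in CONGEST.*

1. *For $0<\xi<1$, a $(\xi,\phi)$-decomposition with $\phi=\mathrm{poly}(\xi)\,n^{-o(1)}$ can be computed in $\mathrm{poly}(1/\xi)\,n^{o(1)}$ rounds.*
2. *In a graph of conductance $\phi$, suppose that each node $v$ is the source and the destination of at most $J\deg(v)$ messages. Then all messages can be delivered in $J\,\mathrm{poly}(1/\phi)\,n^{o(1)}$ rounds.*

**Lemma 4.2.** *Fix $\delta>0$. Suppose that each node $v$ of a cluster $Q$ holds at most $2\deg_Q(v)$ records of $O(\log n)$ bits. In $\mathrm{poly}(1/\phi)\,n^{O(\delta)}$ rounds, the cluster can evaluate* Conflict *on these records and return each output bit to the holder of its record.*

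*Proof.* Let $\hat d(v)$ be $\deg_Q(v)$ rounded down to a power of two. The cluster has diameter $O(\phi^{-1}\log n)$. Using a BFS tree, it renames its nodes consecutively in order of $\hat d$, and broadcasts how many nodes have each value. Every node can now compute $\hat d$ from a new name.

Node $v$ pads its list to $4\hat d(v)$ records, using loops at an unused name. The input then has $S=O(\log n\cdot\sum_v\hat d(v))$ bits, and all nodes know who holds each bit.

By exhaustive search, all nodes find the same circuit of size $O(S^{1+\delta})$ and depth $O(S^\delta)$. We may assume fan-out two, at the cost of a constant factor in size and a logarithmic factor in depth. The gates are distributed by a fixed rule so that $v$ holds at most $\hat d(v)\,n^{O(\delta)}$ of them. The circuit is evaluated layer by layer, with one call to Proposition 4.1(2) for each of its $n^{O(\delta)}$ layers and one for the outputs. ∎

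### 4.2 Algorithm Overview & Proofs

Let $\tau\in(0,1]$ be a constant, $\xi=\Delta^{-\tau}/3$ and $L=\lceil6/\tau\rceil$. The algorithm repeats the following phase $O(\log n)$ times.

**Algorithm** Phase

1. **Decompose.** Let $F_1$ be the set of edges with an endpoint within distance 2 of an uncolored node. For $i=1,\dots,L$, compute a $(\xi,\phi)$-decomposition of $F_i$. A node is *$i$-good* if it lies in a cluster that contains at least half of its $F_i$-edges. Let $E_i$ consist of the cluster edges with two $i$-good endpoints, and let $F_{i+1}=F_i\setminus E_i$. For a cluster $Q$ of level $i$, let $F(Q)$ be the set of $F_i$-edges incident to its $i$-good nodes.
2. **Select.** Let $W$ be the set of uncolored nodes at distance more than 2 from all endpoints of edges in $F_{L+1}$.
3. **Tag.** Let $h_i(v)$ be the identifier of the level-$i$ cluster of $v$ if $v$ is $i$-good, and the reserved value 0 otherwise. Each $y\in W$ computes tags $t_1(y),\dots,t_L(y)$ as in Lemma 4.3.
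4. **Try colors.** Repeat the following $O(\log n)$ times. Each uncolored node of $W$ labels itself with its tags and a random number from $[2\Delta^3]$. All other nodes take a reserved label. Nodes send their labels to their neighbors. Every cluster $Q$ evaluates Conflict on $F(Q)$, and the results are passed to the endpoints of the edges. A trying node with no reported conflict takes as its color its label together with the current phase and iteration numbers.

The tags use the polynomial technique of Linial [Lin92].

**Lemma 4.3.** *With high probability, tags from a set of size $O(\Delta^4\log^2n)$ can be computed in $O(\log n)$ rounds so that the following holds for all $x,y\in W$. If $t_i(x)=t_i(y)$, and some node $u$ within distance 2 of $y$ has $h_i(u)=h_i(x)$, then $h_i(y)=h_i(x)$.*

*Proof.* The values $h_i$ have $B=O(\log n)$ bits. Fix a prime $p\in[2B\Delta^2,4B\Delta^2]$. Let $P_h$ be the polynomial over $\mathbb F_p$ whose coefficients are the bits of $h$.

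Node $y$ seeks a point $z$ with $P_{h_i(y)}(z)\ne P_{h_i(u)}(z)$ for all $u$ within distance 2 that have $h_i(u)\ne h_i(y)$. At most $B\Delta^2$ points fail, so a random point works with probability at least $1/2$. The neighbors of $y$ can test a point in $O(1)$ rounds, since they know the values $h_i$ of their own neighbors. After $O(\log n)$ attempts, $y$ has found such a point and sets $t_i(y)=(z,P_{h_i(y)}(z))$.

Under the assumptions of the lemma, $P_{h_i(u)}(z)=P_{h_i(x)}(z)=P_{h_i(y)}(z)$. The choice of $z$ forces $h_i(y)=h_i(u)$. ∎

**Lemma 4.4.** *If distinct nodes $x,y\in W$ have the same tags, then every path of length at most 3 between them lies in $F(Q)$ for some cluster $Q$.*

*Proof.* By the choice of $W$, the path lies in $E_1\cup\dots\cup E_L$. Let $i$ be the smallest index such that it contains an edge $e\in E_i$. Then the whole path lies in $F_i$. Let $Q$ be the cluster of $e$. Both endpoints of $e$ are $i$-good, so we are done if $e$ touches every edge of the path.

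Otherwise, by symmetry, the path is $x,u,v,y$ with $e=xu$. The edges $xu$ and $uv$ lie in $F(Q)$. Moreover, $h_i(u)=h_i(x)$ and $u$ is within distance 2 of $y$. Lemma 4.3 gives $h_i(y)=h_i(x)$. Thus $y$ is an $i$-good node of $Q$, and $vy\in F(Q)$. ∎

*Proof of Theorem 1.3.* **Correctness.** Two nodes with the same color were colored in the same iteration and have the same tags. If they were within distance 3, the conflict would have been reported, by Lemma 4.4.

**Progress.** A node has at most $\Delta^3$ other nodes within distance 3, so each trial succeeds with probability at least $1/2$. With high probability, a phase therefore colors all of $W$.

A node that is not $i$-good has at most as many cluster edges as removed edges. Hence $|F_{i+1}|\le3\xi|F_i|$, and so $|F_{L+1}|\le\Delta^{-6}|F_1|$. In the next phase, every edge of $F_1$ has an endpoint within distance 4 of an endpoint of the current $F_{L+1}$. The number of such edges is at most
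$$2|F_{L+1}|(\Delta^4+1)\Delta\le4|F_1|/\Delta\le|F_1|/2.$$
After $O(\log n)$ phases, $F_1$ is empty and $W$ contains all remaining nodes.

**Complexity.** An $i$-good node $v$ of $Q$ holds the records of its own $F_i$-edges, of which there are at most $2\deg_Q(v)$. So Lemma 4.2 applies. The clusters of one level work in parallel, and the levels take turns. The total time is $\Delta^{O(\tau)}n^{O(\delta)}$, which is $\Delta^{O(\tau)}$ for $\delta=\alpha\tau$. The number of colors is
$$O(\log^2n)\cdot2\Delta^3\cdot O(\Delta^4\log^2n)^L=\Delta^{O(1/\tau)}.$$
Thus, for an absolute constant $\kappa\ge1$, the algorithm uses at most $\Delta^{\kappa/\tau}$ colors and $O(\Delta^{\kappa\tau})$ rounds. Take $K_0=\kappa^2$ and $\tau=\kappa/c$. ∎

## References

- [BFS86] L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS 1986.
- [BG24] L. Barenboim, U. Goldenberg. Speedup of distributed algorithms for power graphs in the CONGEST model. DISC 2024. arXiv:2305.04358.
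- [CKP17] K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. DISC 2017.
- [CPZ19] Y.-J. Chang, S. Pettie, H. Zhang. Distributed triangle detection via expander decomposition. SODA 2019.
- [CS20] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020. arXiv:2007.14898.
- [DKO14] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.
- [EFFKO19] T. Eden, N. Fiat, O. Fischer, F. Kuhn, R. Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. DISC 2019.
- [FHN23] M. Flin, M. M. Halldórsson, A. Nolin. Fast coloring despite congested relays. DISC 2023. arXiv:2308.01359.
- [FHN24] M. Flin, M. M. Halldórsson, A. Nolin. Decentralized distributed graph coloring II: degree+1-coloring virtual graphs. DISC 2024. arXiv:2408.11041.
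- [FrHN20] P. Fraigniaud, M. M. Halldórsson, A. Nolin. Distributed testing of distance-$k$ colorings. SIROCCO 2020.
- [HKM20] M. M. Halldórsson, F. Kuhn, Y. Maus. Distance-2 coloring in the CONGEST model. PODC 2020. arXiv:2005.06528.
- [HKMN20] M. M. Halldórsson, F. Kuhn, Y. Maus, A. Nolin. Coloring fast without learning your neighbors' colors. DISC 2020. arXiv:2008.04303.
- [Lin92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21(1), 1992.
- [MPU23] Y. Maus, S. Peltonen, J. Uitto. Distributed symmetry breaking on power graphs via sparsification. PODC 2023. arXiv:2302.06878.
- [Val77] L. G. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.

## Appendix A: Concentration Bounds

We use the following standard estimates.

**Proposition A.1** (Chernoff). *Let $Z$ be a sum of independent indicator variables. If $\mathbb EZ\le q$, then $\Pr[Z\ge2q]\le e^{-q/3}$. Moreover, $\Pr[Z=0]\le e^{-\mathbb EZ}$.*

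## Appendix B: The Limit of a Fixed Cut

A reduction across a fixed cut divides a two-party communication lower bound by the size of the cut. The next proposition shows that this method cannot improve the exponent in Theorem 1.1. Limitations of this kind were proved for other problems in [CKP17].

**Proposition B.1.** *Fix $k\ge1$ and let $a=\lfloor k/4\rfloor$. Let a graph of maximum degree $\Delta\ge2$ be divided between Alice and Bob, with $s$ crossing edges known to both. Using $O(s\Delta^a\log n)$ bits, they can compute a distance-$k$ coloring with $O(\Delta^{2k})$ colors, each learning the colors of their own nodes.*

*Proof.* The *depth* of a node is its distance to the nearest endpoint of a crossing edge. The players publish the $O(s\Delta^a)$ edges that have an endpoint of depth less than $a$. Call the other non-crossing edges *hidden*. Both endpoints of a hidden edge have depth at least $a$. Both players now know the $O(s\Delta^a)$ nodes of depth at most $a$, together with their depths.

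Classify the nodes by their side and by $\min\{\text{depth},a+1\}$, and give each class its own palette. By symmetry, it suffices to consider Alice's classes.

Consider a path between two of her nodes of depth more than $a$. If it uses a hidden edge of Bob, its length is at least $2(a+1)+2+2a+1>k$. So Alice knows all conflicts in this class, and she colors it greedily.

Now consider a path between two of her nodes of the same depth $j\le a$. Suppose that it uses a hidden edge of each player, say Alice's first. It needs at least $(a-j)+1$ steps to reach and traverse that edge. It needs at least $2a+2$ more to reach and traverse Bob's edge, and at least $a+1+j$ more to finish. The total is at least $4a+4>k$.

Hence every conflict in this class is visible to at least one player. Each player greedily colors the class with $\Delta^k+1$ colors, respecting the conflicts that they see. They exchange these colorings, and each node takes the pair of its two colors. ∎
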